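\documentclass[11pt]{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{definition}\newtheorem{example}{Example}
\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}
\def\N{\mathcal N}\def\F{\mathcal I}\def\T{\mathcal T}\def\Ot{\widetilde O}
\def\M{\boldsymbol M}\def\U{\boldsymbol U}\def\V{\boldsymbol V}
\def\A{\boldsymbol A}\def\B{\boldsymbol B}\def\X{\boldsymbol X}
\def\I{\boldsymbol I}\def\Sig{\boldsymbol\Sigma}\def\Del{\boldsymbol\Delta}
\def\TV{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dequantizing 1-Bit Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many 1-bit observations of a low-rank matrix are worth one unquantized observation, for all statistical tasks at once. Let $\M$ be a $d\times d$ matrix with rank $r$, coherence $\mu$ and entries bounded by $\alpha$. We observe about $n$ random entries, one bit each, through a known analytic link with positive derivative. We assume that the smallest nonzero singular value of $\M$ exceeds the spectral threshold $d^{3/2}/\sqrt n$ by a factor $(\mu r\log d)^{C}$. We construct a randomized map that turns the bits into $(1-o(1))\sigma^2n/\beta_\alpha$ real numbers whose joint law is within $d^{-10}$, in total variation, of that of random entries of $\M$ observed in Gaussian noise of variance $\sigma^2$. Here $\beta_\alpha$ is the flatness parameter of Davenport, Plan, van den Berg and Wootters, and no smaller constant works. For the same matrices we find the exact rate of exchange between any two regular observation models, provided the source has a monotone statistic. We also prove two negative results. At the spectral threshold, for symmetric links and $d\ll n\ll d^2$, no constant rate of exchange exists. And the $o(1)$ loss cannot be removed: asymptotic equivalence in the usual sense fails for $d\ll n\le d^{2-\epsilon}$, even when the Fisher informations agree.
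\end{abstract}

\section{Introduction}

In 1-bit matrix completion we see a random subset of the entries of a low-rank matrix $\M$, each reduced to a noisy sign. Davenport, Plan, van den Berg and Wootters~\cite{DPVW} showed that at constant signal-to-noise ratio the minimax squared error in this model has the same order as it has without quantization. They concluded that quantization loses very little. That conclusion concerns one loss function, in the worst case, up to a constant factor. Here we ask a stronger question: ``Can the bits be turned back into unquantized data, and how many bits does each real number cost?''

By turning the bits back we mean producing a data set that nobody can tell apart from a sample of $\M$ in Gaussian noise, not even someone who knows $\M$. We show that this can be done for incoherent low-rank matrices whose singular values are slightly above the level at which they become detectable, and we find the exact cost. Any estimator, test or confidence set designed for Gaussian data can then be run on the output and keeps its guarantee. The result draws on three lines of work, which we describe first.

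\subsection{1-bit matrix completion}

The bounds of~\cite{DPVW} hold over a nuclear-norm ball; Cai and Zhou~\cite{CZ} treat the max-norm ball. The discussion in~\cite{DPVW} asks what can be gained when the rank is exactly $r$, and what happens with more than two quantization levels. Faster rates for exact rank appear in~\cite{LKMS,BJ}, entrywise bounds in~\cite{CL}, and central limit theorems for individual functionals in~\cite{LSS}. Each of these redevelops one part of the unquantized theory. For spiked models with a prior, the channel is known to enter the mutual information~\cite{LKZ}, and the power of low-degree tests~\cite{Kun}, through its Fisher information. These are also statements about particular quantities. None of them converts one kind of data into the other.

\subsection{Comparison of experiments}

Our notion of simulation is Le Cam's deficiency~\cite{LeCam}. Asymptotic equivalence to Gaussian experiments is known for regression~\cite{BL}, density estimation~\cite{Nus} and nonparametric generalized linear models~\cite{GN}. These theorems require, in effect, that the number of parameters be small compared with $\sqrt n$. Carter's bound for $p$ multinomial cells is of order $p\log p/\sqrt n$~\cite{Car}, and equivalence fails at smoothness $1/2$~\cite{BZ}. Matrix completion is always outside this range, because it has $r(2d-r)\ge d$ parameters and at most $d^2$ observations. The closest result for matrices is Wang's equivalence between quantum tomography and trace regression~\cite{Wang}, which relies on many repetitions of each measurement. We see each entry at most once. What makes this possible is that we give up a vanishing fraction of the sample. The value of additional observations has been studied in~\cite{LZ,AGHSV}.

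\subsection{Reductions between statistical models}

Explicit maps between models are the main tool of average-case complexity, from which we take Gaussian cloning and the use of rejection sampling~\cite{BBH}. Closest to us are Lou, Bresler and Pananjady~\cite{LBP}. They use signed kernels built from derivatives of the target density to turn one Gaussian observation into one observation from another family, at a polylogarithmic cost in signal-to-noise ratio. We use a version of that step. The new parts are the opposite direction, from bits to Gaussians, and the reduction of the cost to a factor $1+o(1)$ in both directions.

\subsection{Challenges}

Dequantization cannot be done one entry at a time. Any randomized function of one bit has a law that is a mixture of two fixed distributions, and such mixtures cannot reproduce a Gaussian location family. Nor can we estimate $\M$ and resample. The estimation error, summed over the sample, gives a Kullback--Leibler divergence of order $rd$.

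It is natural to add up the scores of the bits instead. Each coordinate of the sum is nearly Gaussian, but there are so many coordinates that their small skewnesses are jointly detectable. We cancel all the higher cumulants by adding a little non-Gaussian noise. The right noise depends on the unknown matrix, so generating it requires side information. The main observation is that the higher-order terms are small enough to be estimated from a sparse random subset of the observations. The side information is therefore a vanishing fraction of what we recover, and it can be taken from the output of the procedure itself.

The last difficulty is that the set of rank-$r$ matrices is strongly curved near the spectral threshold. We handle the curvature by a separate construction, which turns Gaussian observations of two factors into Gaussian observations of their product.

\subsection{Applications}

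For the matrices of Section~\ref{sec:class}, our results have the following uses.
\begin{itemize}
\item {\bf Inference.} Guarantees for Gaussian matrix completion, such as the confidence intervals of~\cite{CFMY}, transfer to 1-bit data wherever their own hypotheses hold.
\item {\bf Estimation.} We obtain the fast rate for exact rank, with leading constant $\beta_\alpha$ (Corollary~\ref{cor}).
\item {\bf Rating scales.} Quantizers with any fixed number of levels are covered, so one can compute how many binary ratings replace one five-star rating.
\end{itemize}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius, nuclear and entrywise maximum norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The rows of $\U$ are the vectors $u_i$, and likewise for other matrices. Total variation distance is $\TV$, and $W_2$ is the quadratic Wasserstein distance. The constants $C,c>0$ may change from line to line and depend only on $\alpha$ and the observation models. Throughout, $k=n/d$ is the expected number of observations per row.

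\subsection{Organization of the paper}

Section~\ref{sec:problem} defines the models. Section~\ref{sec:main} states the simulation theorems and then the lower bounds. Section~\ref{sec:impl} summarizes the construction, and Section~\ref{sec:disc} lists open questions. The appendix contains the proofs.

\section{The dequantization problem}\label{sec:problem}

\subsection{Observation model}

A \emph{channel} $P$ is a family of positive densities $p(y\mid x)$, with Fisher information $I_P(x)$. Given $\M\in\R^{d\times d}$ and $n\le d^2$, we put each position into a set $\Omega$ independently with probability $n/d^2$, as in~\cite{DPVW}. We observe $\Omega$ together with independent $Y_{ij}\sim p(\cdot\mid M_{ij})$ for $(i,j)\in\Omega$. The law of these data is denoted $P^n_{\M}$.

Fix $\alpha>0$. We call $P$ \emph{regular} if $I_P>0$ on $[-\alpha,\alpha]$ and there are a complex neighborhood $D$ of $[-\alpha,\alpha]$ and a function $H(y)$ with two properties:
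\begin{itemize}
\item for each $y$, the function $\log\big(p(y\mid x)/p(y\mid 0)\big)$ extends holomorphically to $x\in D$, with modulus at most $H(y)$;
\item for real $x\in D$, the function $p(\cdot\mid x)$ is a density and $\E_x e^{H(Y)/C}\le C$.
\end{itemize}
We call $P$ \emph{monotone} if some statistic $\tau(Y)\in[0,1]$ has a mean $f(x)$ with $f'>0$ on $[-\alpha,\alpha]$. All channels are assumed known.

\begin{example}[One bit]
A \emph{link} is a real-analytic function $f$ with $0<f<1$ and $f'>0$ on $[-\alpha,\alpha]$, such as the logistic or probit function. The channel that outputs $+1$ with probability $f(x)$, and $-1$ otherwise, is regular and monotone. The flatness parameter of~\cite{DPVW} is
\[
\beta_\alpha=\max_{|x|\le\alpha}\frac{f(x)(1-f(x))}{f'(x)^2}=\max_{|x|\le \alpha}\frac1{I_P(x)}.
\]
\end{example}

\begin{example}[Gaussian noise and rating scales]
The channel $\N(x,\sigma^2)$ is regular and monotone. So is its quantization into any fixed number, at least two, of intervals.
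\end{example}

A \emph{randomized map} $\T$ is a Markov kernel that does not depend on $\M$. Our goal is to make $\TV(\T P^n_{\M},Q^{n'}_{\M})$ small for a second channel $Q$, with $n'$ as large as possible.

\subsection{Matrices above the spectral threshold}\label{sec:class}

Let $\Theta(r,\mu,\gamma)$ be the set of $d\times d$ matrices of rank $r$ such that
\[
\|\M\|_\infty\le\alpha,\qquad \sigma_r(\M)\ge\gamma\,\frac{d^{3/2}}{\sqrt n},
\]
and every row of the two matrices of singular vectors has squared norm at most $\mu r/d$. The quantity $d^{3/2}/\sqrt n$ is the order of the operator norm of the noise in the rescaled data matrix, so $\gamma$ is a spectral signal-to-noise ratio. We make no assumption on the condition number. Since $\sigma_r(\M)\le\alpha d$, the class is empty unless $k\ge\gamma^2/\alpha^2$.

If $\M=\U\V^\top$ with $\U,\V\in\R^{d\times r}$, the tangent space at $\M$ is $T_{\M}=\{\A\V^\top+\U\B^\top:\A,\B\in\R^{d\times r}\}$. We define
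\[
\F_P[\Del]=\sum_{i,j}I_P(M_{ij})\Delta_{ij}^2,\qquad
\beta_{P,Q}(\M)=\max_{0\ne\Del\in T_{\M}}\frac{\F_Q[\Del]}{\F_P[\Del]}.
\]

\section{Main results}\label{sec:main}

Theorems~\ref{thm:bits}, \ref{thm:general} and~\ref{thm:rate} and Corollary~\ref{cor} assume that
\begin{equation}\label{eq:standing}
d\ge d_0,\qquad n,n'\le d^2,\qquad \gamma\ge(\mu r\log d)^{C_0},
\end{equation}
where $C_0$ is an absolute constant and $d_0$ depends only on $\alpha$ and the channels.

\subsection{From bits to real numbers}

\begin{theorem}\label{thm:bits}
Let $P$ be the 1-bit channel of a link $f$, let $Q$ be the channel $\N(x,\sigma^2)$, and assume~\eqref{eq:standing}. If
\[
n\ge(1+\gamma^{-1/400})\,\frac{\beta_\alpha}{\sigma^2}\,n',
\]
then there is a randomized map $\T$ such that $\TV(\T P^n_{\M},Q^{n'}_{\M})\le d^{-10}$ for every $\M\in\Theta(r,\mu,\gamma)$.
\end{theorem}

When $r$ and $\mu$ are bounded and $\sigma_r(\M)$ is of order $d$, the theorem covers every sample size from $d\,\mathrm{polylog}(d)$ up to full observation.

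\subsection{Exchange between arbitrary channels}

Theorem~\ref{thm:bits} is a special case of the next result, because there $\beta_{P,Q}(\M)\le\beta_\alpha/\sigma^2$.

\begin{theorem}\label{thm:general}
Let $P$ and $Q$ be regular channels, with $P$ monotone, and assume~\eqref{eq:standing}. There is a randomized map $\T$ such that $\TV(\T P^n_{\M},Q^{n'}_{\M})\le d^{-10}$ for every $\M\in\Theta(r,\mu,\gamma)$ satisfying
\begin{equation}\label{eq:rate}
n\ge(1+\gamma^{-1/400})\,\beta_{P,Q}(\M)\,n'.
\end{equation}
\end{theorem}

\begin{remark}[The probit model]
Let $f(x)=\Phi(x/\sigma)$, so that the bits are the signs of Gaussian observations. Then $\beta_\alpha/\sigma^2\to\pi/2$ as $\alpha/\sigma\to0$, so at low signal-to-noise ratio a real number costs about $\pi/2$ bits. A probit bit has Fisher information at most $2/(\pi\sigma^2)$. Theorem~\ref{thm:general} therefore also turns $n$ real numbers into $(1-o(1))\pi n/2$ bits, which is more than one gets by taking their signs.
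\end{remark}

\begin{corollary}\label{cor}
Let $P$ be the 1-bit channel of a link, and assume~\eqref{eq:standing}. There is an estimator such that for every $\M\in\Theta(r,\mu,\gamma)$, with probability at least $1-d^{-10}$,
\[
\frac1{d^2}\|\widehat\M-\M\|_F^2\le(1+\gamma^{-1/400})\,\beta_\alpha\,\frac{r(2d-r)}{n}.
\]
\end{corollary}

\subsection{Gaussian approximation of curved models}

We prove Theorem~\ref{thm:general} by passing through a Gaussian location model. This step does not involve matrices. Let $L\ge\log^2N$ be an integer larger than an absolute constant, and put
\[
\delta=L^{-100},\qquad \eta=L^{-7},\qquad\varepsilon=L^{-20}.
\]
Let $\theta$ range over a subset of $\R^p$. Let $Y_1,\dots,Y_N$ be independent, where $Y_e$ has density $\exp\ell_e(y,x_e)$ with respect to a probability measure $\pi_e$, and
\[
x_e=\ip{X_e}{\theta}+q_e(\theta).
\]
The vectors $X_e$ and the functions $\ell_e,q_e$ are known. We assume the following for every $\theta$.
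\begin{itemize}
\item[(A1)] The function $\ell_e(y,\cdot)$ vanishes at $0$, and on the unit disc it is holomorphic with modulus at most $1$. For real $|x|<1$ it is real, and $\exp\ell_e(\cdot,x)$ is a probability density.
\item[(A2)] With $I_e=\int\ell_e'(y,0)^2\,d\pi_e$, we have $\sum_eI_eX_eX_e^\top=\I$ and $\sum_eX_eX_e^\top\preceq L\I$. Each of $|X_e|$, $|\ip{X_e}\theta|$ and $|q_e(\theta)|$ is at most $\delta$.
\item[(A3)] There is a randomized map $\mathcal C$, not depending on $\theta$, that takes $\N(\theta,\eta^{-1}\I)$ to within $e^{-L}$ of $\N(q(\theta),\varepsilon^2\I)$ in total variation. For all inputs $g,g'$ it satisfies $W_2(\mathcal C(g),\mathcal C(g'))\le\varepsilon|g-g'|$ and $\E|\mathcal C(g)|^4\le N^{10}$.
\end{itemize}

\begin{theorem}\label{thm:local}
Under (A1)--(A3) there is a randomized map from $(Y_e)$ to $\N(\theta,(1+1/L)\I)$, and another from $\N(\theta,(1+1/L)^{-1}\I)$ to $(Y_e)$. Each has total variation error at most $e^{-cL}$ for every $\theta$, where $c>0$ is an absolute constant.
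\end{theorem}

Assumption (A3) holds trivially when $q=0$, and (A2) allows $p$ to be as large as $N/\mathrm{polylog}(N)$.

\subsection{Can the results be improved?}

We give three lower bounds, one for each feature of Theorem~\ref{thm:general}.

\subsubsection{The rate of exchange}

\begin{theorem}\label{thm:rate}
Fix $\epsilon\in(0,1)$ and regular channels $P,Q$. Assume~\eqref{eq:standing}, with $d$ large in terms of $\epsilon$. Suppose that $\M\in\Theta(r,\mu,\gamma)$ and $n\le(1-\epsilon)\beta_{P,Q}(\M)n'$. Then there is a matrix $\M'$ of rank at most $r$, with $\|\M'-\M\|_\infty\le C\sqrt{\mu r/k}$, such that every randomized map from $P^n$ to $Q^{n'}$ has error at least $c(\epsilon)>0$ at $\M$ or at $\M'$.
\end{theorem}

Take $\M$ with all entries equal to $x$, where $0<|x|<\alpha$. Both $\M$ and $\M'$ then lie in $\Theta(1,2,\gamma)$ when $\gamma=o(\sqrt k)$. It follows that $\beta_\alpha$ in Theorem~\ref{thm:bits} cannot be replaced by a smaller constant.

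\subsubsection{The spectral threshold}

\begin{theorem}\label{thm:weak}
Let $P$ be the 1-bit channel of a link with $f(-x)=1-f(x)$, and let $Q$ be $\N(x,\sigma^2)$. There is a constant $\gamma_0>0$ with the following property. If $k\to\infty$ and $n'/k^2\to\infty$, then for large $d$ every randomized map from $P^n$ to $Q^{n'}$ has error at least $1/3$ at some $\M\in\Theta(1,1,\gamma_0)$.
\end{theorem}

When $n=o(d^2)$ we have $k^2=o(n)$, so no constant rate of exchange exists. For bounded $r$ and $\mu$, our condition on $\gamma$ is therefore sharp up to logarithmic factors. The matrices in Theorem~\ref{thm:weak} lie in the nuclear-norm ball of~\cite{DPVW}, so Theorem~\ref{thm:bits} does not extend to that ball.

\subsubsection{The vanishing loss}

\begin{theorem}\label{thm:slack}
Let $P$ be the 1-bit channel of a link $f$, and let $Q$ be $\N(2\arcsin\sqrt{f(x)},1)$, so that $I_Q=I_P$. Suppose that $k\to\infty$, that $n\le d^{2-\epsilon}$ for a fixed $\epsilon>0$, and that $\gamma=o(\sqrt k)$. Then
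\[
\inf_{\T}\ \sup_{\M\in\Theta(1,2,\gamma)}\TV(\T P^n_{\M},Q^n_{\M})\to1 .
\]
\end{theorem}

\section{Implementation}\label{sec:impl}

The map in Theorem~\ref{thm:general} has four steps.
\begin{description}
\item[Step 1.] Use a small part of the data to compute approximate factors of $\M$, and let $\theta$ be the unknown correction to them.
\item[Step 2.] Use further small parts to run a contracting Markov chain whose limit is a weak Gaussian observation of $\theta$.
\item[Step 3.] Add up the scores of the remaining data. Use the weak observation to generate noise that makes the sum Gaussian.
\item[Step 4.] Generate the new data in small batches. Each batch borrows much more Gaussian information than it contains, and the method of Step 3 recovers the unused part.
\end{description}
In the real-number model these steps take polynomially many operations in expectation. Here an operation is a matrix computation, an explicit convex program, a draw from a standard distribution or a channel, or an evaluation at a complex point of a likelihood or of the Laplace transform of a score. We have not optimized the exponents. They are too large for practical use, and we report no experiments.

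\section{Discussion}\label{sec:disc}

Slightly above the spectral threshold, quantizing an incoherent low-rank matrix changes the effective sample size and essentially nothing else. The parameter $\beta_\alpha$, which enters the upper and lower bounds of~\cite{DPVW} with different powers, is exactly the worst-case price. At the threshold the situation is different: unquantized data reveal the energy of a component that bits cannot detect.

Several questions remain. Our condition on $\gamma$ is polynomial in $r$, and we do not know whether $n\ge rd\,\mathrm{polylog}(d)$ is enough when the rank is large. We do not know the smallest possible loss in~\eqref{eq:rate}. Finally, our constants depend on $\alpha$ and on the link, so the limit of vanishing noise is not covered.

\appendix
\section{Proofs of the main results}

We first prove Theorem~\ref{thm:local}, then deduce Theorem~\ref{thm:general}, and finally prove the lower bounds.

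A quantity is \emph{negligible} if it is at most $e^{-cL}$. It stays negligible when multiplied by a polynomial in $N$ and $L$. We write $\approx$ for equality of laws up to negligible total variation distance. Taking traces in (A2) shows that $p\le N$. We use the following standard facts.

\begin{itemize}
\item[(F1)] An observation of $\theta$ with \emph{precision} $\Lambda\succeq0$ is a vector with law $\N(\Lambda\theta,\Lambda)$. Independent observations can be merged, and their precisions add. One observation can be split into independent ones whose precisions sum to at most $\Lambda$. In particular, $G\sim\N(\theta,\Gamma)$ gives $m$ independent \emph{clones} with law $\N(\theta,m\Gamma)$, each equal to $G$ plus noise independent of $G$. For $\A\succeq0$, a vector $\N(\A\theta,\A+a\I)$ gives precision $\A(\A+a\I)^{-1}\A\succeq\A-a\I$.

\item[(F2)] (Matrix Bernstein~\cite{Tropp}.) Let $W_e$ be independent centered symmetric $p\times p$ matrices with $\|W_e\|\le b$ and $\|\sum\E W_e^2\|\le V$. Then $\mathbb P(\|\sum W_e\|\ge t)\le2p\exp(-t^2/(2V+bt))$. When the $W_e$ are centered versions of positive semidefinite matrices of norm at most $b$, we may take $V$ to be $b$ times the norm of the expected sum.

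\item[(F3)] (Transport~\cite{HS,OV}.) Two laws with densities $\rho,\rho'\in[1/2,3/2]$ with respect to $\N(0,s^2\I)$ satisfy $W_2\le Cs\sup|\rho-\rho'|$. Indeed, a bounded perturbation of a Gaussian satisfies a logarithmic Sobolev inequality, so $W_2^2\le Cs^2\,\mathrm{KL}\le Cs^2\chi^2$.

\item[(F4)] (Bargmann isometry~\cite{Bar}.) Suppose that a signed measure on $\R^B$ has Laplace transform $e^{v\sum t_e^2/2}F(t)$ with $F$ entire. Then its squared $L^1$ norm is at most $\E|F(t)|^2$, where the $t_e$ are independent circular complex Gaussians with $\E|t_e|^2=1/v$. Indeed, by the Hermite expansion, $\E|F(t)|^2$ is the squared $L^2$ norm of its density relative to $\N(0,v\I)$.
\end{itemize}

\subsection{Cancelling the higher cumulants}

Assume (A2) and (A3), and set
\[
R=L^{-13},\qquad s=L/R=L^{14},\qquad B=L^{38},\qquad v=B^3 .
\]
Note that $BR^3=1/L$. Both halves of Theorem~\ref{thm:local} rest on the following lemma.

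\begin{lemma}\label{lem:fix}
Let $\xi_e$, for $e\in E\subseteq\{1,\dots,N\}$, be independent real random variables, and let $m_e(t)=\E e^{t\xi_e}$. Suppose that $|m_e(t)|\le\exp(L^3(1+|t|^2))$ for all $t\in\C$. Suppose also that for $|t|\le R$, up to a negligible error,
\[
m_e(t)=\exp\big(A_ex_et+A_et^2/2+h_e(t,x_e)\big).
\]
Here $A_e\in[0,L^3]$ and $h_e$ are known. The function $h_e$ is holomorphic and bounded by $CR^3$ for $|t|,|x|\le4R$, it is real at real points, and $h_e(0,x)=0$. Put $\A=\sum_{e\in E}A_eX_eX_e^\top$.

Then there is a randomized map $Z$ such that, if $G\sim\N(\theta,(2\eta)^{-1}\I)$ is independent of the $\xi_e$,
\[
\sum_{e\in E}\xi_eX_e+Z(G)\approx\N(\A\theta,\A+2\eta\I).
\]
For all $g,g'$ we have $W_2(Z(g),Z(g'))\le\eta|g-g'|$, and $\E|Z(g)|^4$ is bounded by a polynomial in $N$ and $L$.
\end{lemma}

\begin{proof}
\emph{Construction.} Divide $E$ into groups of size $B$. Pad the last group with indices for which all quantities vanish. In each group $a$, select $L$ indices independently and uniformly, and let $\Gamma_a=s^2\sum X_eX_e^\top$, summed over the selections. Then
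\[
\E\sum_a\Gamma_a\preceq s^2(L/B)L\,\I=L^{-8}\I ,
\]
and each selection contributes at most $s^2\delta^2$ in norm. By (F2),
\begin{equation}\label{eq:good}
\sum_a\Gamma_a\preceq\eta\I/2
\end{equation}
except with negligible probability. If~\eqref{eq:good} fails, we set $Z=0$.

Clone $G$ into $G_1$ and $G_2$, and clone $\mathcal C(G_2)$ into $\hat q_1$ and $\hat q_2$. Up to negligible error, $\hat q_1$ and $\hat q_2$ have law $\N(q,2\varepsilon^2\I)$ and are independent of each other and of $G_1$.

Let $\X$ have rows $X_e$, and let $S$ be the matrix that lists the selected coordinates. Then $\|S\X\|^2\le\eta/(2s^2)$ and $\|S\|^2\le L$. Hence $S(\X G_1+\hat q_1)$ is Gaussian with mean $Sx$ and covariance at most $s^{-2}\I$. Add real noise to make the covariance exactly $s^{-2}\I$, and add imaginary noise with the same covariance. Each selection $e$ now has its own independent circular complex Gaussian $\omega$, centered at $x_e$.

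Consider one group, with selections $e_1,\dots,e_L$ and estimates $\omega_1,\dots,\omega_L$. Let $[\cdot]$ denote radial projection onto the disc of radius $R$. For real $z_l,z_l'$ put
\[
\zeta_l=\frac{z_l+\mathrm iz_l'}{s^2},\qquad u_l=-B\,h_{e_l}([\zeta_l],[\omega_l]),\qquad
\rho=\mathrm{Re}\sum_{j=0}^L\frac{u_1\cdots u_j}{j!}.
\]
This is the familiar way to estimate an exponential from independent estimates of its exponent~\cite{BK}. Since $|u_l|\le C/L$, we have $\rho\in[1/2,3/2]$.

Call the law under which the $z_l,z_l'$ are independent $\N(0,s^2)$ the base law. Under it $[\zeta_l]$ is rotation invariant, so $u_l$ has mean $-Bh_{e_l}(0,[\omega_l])=0$. Thus $\rho$ is a probability density with respect to the base law, for every value of the $\omega_l$. We draw $(z_l,z_l')_{l\le L}$ from it by rejection sampling, independently in each group. Finally we set
\begin{align*}
Z={}&\Big[\sum_{\text{groups}}\sum_{l}z_lX_{e_l}+\N\Big(0,\eta\I-\sum_a\Gamma_a\Big)\Big]\\
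&+\Big[-\sum_{e\in E}A_e\hat q_{2,e}X_e+\N\Big(0,\eta\I-2\varepsilon^2\sum_{e\in E}A_e^2X_eX_e^\top\Big)\Big].
\end{align*}
The second bracket has law $\N(-\sum A_eq_eX_e,\eta\I)$ and is independent of the first. It therefore suffices to show that $\sum\xi_eX_e$ plus the first bracket is $\approx\N(\sum A_ex_eX_e,\A+\eta\I)$.

\emph{Reduction to one group.} We may now regard the $\omega_l$ as drawn directly from their Gaussian laws, so that the groups are independent. We replace the groups one at a time. Replacing group $a$ means substituting independent $\xi_e^*\sim\N(A_ex_e,A_e)$ for its $\xi_e$, and deleting its $z_l$ and its $\Gamma_a$.

Condition on all other groups. Except with negligible probability, their remaining matrices $\Gamma_{a'}$ sum to at most $\eta\I/2$. Also
\[
\Gamma_a\preceq v\sum_{e\in a}X_eX_e^\top\preceq vB\delta^2\I\preceq\eta\I/2 .
\]
So the Gaussian term splits into two independent parts. One is the same before and after the replacement. The other has covariance $v\sum_{e\in a}X_eX_e^\top-\Gamma_a$ before the replacement and $v\sum_{e\in a}X_eX_e^\top$ after it. Writing $\mathbf 1_e$ for the coordinate vectors of $\R^B$, we see that it is enough to prove
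\begin{equation}\label{eq:onegroup}
\xi+\sum_lz_l\mathbf 1_{e_l}+\N\Big(0,v\I-s^2\sum_l\mathbf 1_{e_l}\mathbf 1_{e_l}^\top\Big)\approx\xi^*+\N(0,v\I).
\end{equation}

\emph{Proof of~\eqref{eq:onegroup}.} Let $\tilde h_e$ be the Taylor polynomial of $h_e$ of total degree $L$, and let $\tilde u_l=-B\tilde h_{e_l}(\zeta_l,\omega_l)$. By Cauchy's estimates, $|h_e-\tilde h_e|\le CR^34^{-L}$ when both arguments have modulus at most $R$, and everywhere
\[
|\tilde h_e(t,x)|\le CR^3\max(1,|t|/R,|x|/R)^L .
\]
Under the base law, $|\zeta_l|$ and $|\omega_l-x_{e_l}|$ each exceed $uR$ with probability $e^{-L^2u^2/2}$. Since $|x_{e_l}|\le2\delta$, it follows that $\E|u_l-\tilde u_l|$ is negligible. The factors with different $l$ are independent. Hence replacing every $u_l$ by $\tilde u_l$ in $\rho$ changes the left side of~\eqref{eq:onegroup} by a signed measure of negligible mass. After averaging over the imaginary parts, we may drop $\mathrm{Re}$ by conjugation symmetry.

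A Gaussian shift and the mean value property give
\[
\E\big[e^{tz_l}\tilde h_e(\zeta_l,\omega_l)\big]=e^{s^2t^2/2}\,\tilde h_e(t,x_e)\qquad\text{when }e_l=e,
\]
first for real $t$ and then, by analyticity, for complex $t$. Now average over the independent uniform selections. The modified left side of~\eqref{eq:onegroup} has Laplace transform $e^{v\sum t_e^2/2}\,\Pi(t)m(t)$, where
\[
\Pi(t)=\sum_{j=0}^L\frac1{j!}\Big(-\sum_{e\in a}\tilde h_e(t_e,x_e)\Big)^j,\qquad m(t)=\prod_{e\in a}m_e(t_e).
\]
Let $m^*$ be the Laplace transform of $\xi^*$. We apply (F4) to $F=\Pi m-m^*$.

If $|t|^2\le1/B$, then every $|t_e|\le R$, and $\sum_e(|A_ex_et_e|+A_e|t_e|^2+|h_e|)\le1$. Up to negligible errors we then have $m=m^*e^{\sum h_e}$ and $\Pi=e^{-\sum h_e}$. So $F$ is negligible on this region.

For all $t$ we have $|\Pi(t)|\le2\exp(L^2|t|/R)$, and hence $|F(t)|\le\exp(3L^3(B+|t|^2))$. Therefore
\[
\E\big[|F|^2\,;\,|t|^2>1/B\big]\le e^{6L^3B-v/(4B)}\,\E e^{(6L^3+v/4)|t|^2}\le 2^Be^{6L^3B-B^2/4},
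\]
which is negligible. This proves~\eqref{eq:onegroup}.

\emph{Continuity.} Run the construction on inputs $g$ and $g'$ with the same selections and added noises, and couple the outputs of $\mathcal C$ by (A3). Summing over all selections,
\[
\E\sum|\omega-\omega'|^2\le\big(\eta/s^2+2L\varepsilon^2\big)|g-g'|^2\le(2\eta/s^2)|g-g'|^2 .
\]
Each $u_l$ is Lipschitz in $\omega_l$ with constant $CBR^2=Cs/L^2$. Within a group, therefore, $\sup|\rho-\rho'|\le(Cs/L^2)\max_l|\omega_l-\omega_l'|$. By (F3), the draws in the two runs can be coupled with total mean squared distance at most $Cs^4L^{-4}\sum|\omega-\omega'|^2$. Multiplying by $\|S\X\|^2\le\eta/(2s^2)$ shows that the first brackets are within $C\eta L^{-2}|g-g'|$ in $W_2$. The second brackets are within $L^4\varepsilon|g-g'|$. The sum is at most $\eta|g-g'|$. The moment bound follows from $\rho\le3/2$ and (A3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

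By (A1) and Cauchy's estimates, $|\ell_e(y,x)|\le|x|$, $|\ell_e'(y,0)|\le1$ and $|\ell_e''(y,0)|\le2$. By analytic continuation, $\int e^{\ell_e(y,x)}d\pi_e=1$ on the whole disc.

\subsubsection{From the data to a Gaussian}

Let $\xi_e=\ell_e'(Y_e,0)$. Its Laplace transform is $\int\exp(t\ell_e'(y,0)+\ell_e(y,x))\,d\pi_e$ at $x=x_e$. For $|t|,|x|\le1/10$ this function has a bounded holomorphic logarithm. The logarithm vanishes at $t=0$ and equals $I_ext+I_et^2/2$ up to terms of degree three. So Lemma~\ref{lem:fix} applies to any set of observations, with $A_e=I_e$.

Assign each index to one of $L$ small batches, with probability $5\eta$ each, and otherwise to a main batch. By (F2) we can fix an assignment such that $\A\succeq4\eta\I$ for each small batch and $\A\succeq(1-6L\eta)\I$ for the main batch.

Start from $G_0=0$. Using the $b$th small batch, with its own $\A$ and $Z$, put
\[
G_b=\A^{-1}\Big(\sum\xi_eX_e+Z(G_{b-1})\Big)+\N\big(0,(2\eta)^{-1}\I-\A^{-1}-2\eta\A^{-2}\big).
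\]
The batch is independent of $G_{b-1}$, so this is a Markov transition. It contracts $W_2$ by a factor $\eta\|\A^{-1}\|\le1/4$.

The transition takes $\N_*=\N(\theta,(2\eta)^{-1}\I)$ to a law $\approx\N_*$. Since $|\theta|^2\le N$, both laws have polynomially bounded fourth moments, so their $W_2$ distance is also negligible. Thus $W_2(G_b,\N_*)\le W_2(G_{b-1},\N_*)/4$ plus a negligible term. It follows that $W_2(G_L,\N_*)$ is negligible.

For the main batch, form $\sum\xi_eX_e+Z(G_L)+\N(0,\eta\I)$. Adding $\N(0,\eta\I)$ turns a $W_2$ distance $w$ into a total variation distance of at most $w/\sqrt\eta$. The result is therefore $\approx\N(\A\theta,\A+3\eta\I)$. Multiply by $\A^{-1}$ and add noise to bring the covariance up to $(1+1/L)\I$.

\subsubsection{From a Gaussian to the data}

We first generate a single $Y_e$ wastefully, in the spirit of~\cite{LBP}. Suppose that we hold $\xi\sim\N(L^2x_e,L^2)$. Let $\omega=\xi/L^2+\mathrm i\,\N(0,L^{-2})$, and let $[\omega]$ be its projection onto the disc of radius $1/2$. Draw $Y_e$ from the density $\mathrm{Re}\exp\ell_e(\cdot,[\omega])$. This function integrates to one and takes values in $[1/2,2]$.

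Replace $\exp\ell_e(y,[\omega])$ by the Taylor polynomial of degree $L$ of $\exp\ell_e(y,\cdot)$, evaluated at $\omega$. As in Lemma~\ref{lem:fix}, the error is negligible in mean square, uniformly in $y$. A Gaussian shift and the mean value property then give, for $|t|\le R$ and up to a negligible error,
\[
\E\big[e^{t\xi}\,\mathrm{Re}\exp\ell_e(y,[\omega])\big]=\exp\big(L^2x_et+L^2t^2/2+\ell_e(y,x_e+t)\big).
\]
Taking $t=0$ shows that $Y_e$ has the right law, up to negligible error.

Dividing by the value at $t=0$ gives the Laplace transform of $\xi$ given $Y_e$. Put $H_e=\ell_e''(Y_e,0)$. Conditionally on $Y_e$, the variable $\xi_e=\xi-\ell_e'(Y_e,0)$ satisfies the hypotheses of Lemma~\ref{lem:fix} with $A_e=L^2+H_e$ and
\[
h_e(t,x)=\ell_e(Y_e,x+t)-\ell_e(Y_e,x)-\ell_e'(Y_e,0)t-H_e(xt+t^2/2).
\]
The growth condition holds because conditioning multiplies the density of $\xi$ by at most $4$.

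Now we start with precision $(1+1/L)\I$. Spend $\eta\I$ on (A3) to obtain $\hat q\approx\N(q,\varepsilon^2\I)$. By (F2), we can divide the indices into $L^5$ batches, each with $\sum X_eX_e^\top\preceq2L^{-4}\I$. We process the batches in turn, as follows.
\begin{enumerate}
\item For each $e$ in the batch, split off an observation $\N(\ip{X_e}\theta,L^{-2}-\varepsilon^2)$. Together these cost precision at most $L^2\sum X_eX_e^\top+\eta\I$. Add $\hat q_e$, multiply by $L^2$, and generate $Y_e$ as above.
\item Split off a further $2\eta\I$. Given the $Y_e$, the $\xi_e$ are independent, so Lemma~\ref{lem:fix} applies conditionally. By (F1) it returns precision at least $\sum(L^2+H_e)X_eX_e^\top-2\eta\I$.
\item Merge this with what was not split off, and discard any excess.
\end{enumerate}
By induction, the following holds after $b$ batches, up to negligible error. The generated data have the right joint law. Conditionally on them, we hold a Gaussian observation, independent of the unused $\hat q_e$, with precision
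\[
\Lambda_b=(1+1/L-\eta-5b\eta)\I+\sum_{e\text{ generated}}H_eX_eX_e^\top .
\]
The induction can continue as long as $\Lambda_b\succeq3L^{-2}\I$, which pays for the next batch.

Under the true law, $\E H_e=-I_e+O(\delta)$. By (F2), except with negligible probability, every one of the sums above is at least $-(1+L^{-2})\I$. Also $5b\eta\le5L^{-2}$. Hence $\Lambda_b\succeq(1/L-7L^{-2})\I\succeq3L^{-2}\I$ throughout. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Let $L=\lfloor\gamma^{1/200}\rfloor$, so that $\sqrt k\ge L^{200}/\alpha$. The notation $\Ot$ hides constants and fixed powers of $\mu r\log d$. We choose $C_0$ so that all such factors are at most $L$. ``With high probability'' means with probability at least $1-d^{-15}$.

The ratio $\beta_{P,Q}(\M)$ is bounded above and below by positive constants, and target data can always be thinned. We may therefore assume $cn\le n'\le Cn$.

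Assign each observation to one of three small parts, with probability $1/L$ each, and otherwise to the main part. Draw the target positions $\Omega'$ independently. With high probability, each row and column contains at most $Ck$ positions of $\Omega$ and of $\Omega'$.

\subsubsection{Localization}

The next lemma uses two standard devices: nuclear-norm penalization~\cite{NW,LKMS} and refitting of rows and columns (compare~\cite{CL}).

\begin{lemma}\label{lem:pilot}
From the three small parts we can compute $\U^0,\V^0\in\R^{d\times r}$ with the following properties, with high probability. Put $\Sig=\U^{0\top}\U^0/d$. Then $\|\Sig^{-1/2}\|\le2\sqrt k/\gamma$ and $\I/2\preceq\V^{0\top}\V^0/d\preceq2\I$. Moreover,
\[
\M=(\U^0+\A)(\V^0+\B\Sig^{-1/2})^\top,\qquad \B^\top\V^0=0,
\]
for some $\A,\B$, and for all $i,j$,
\[
|\Sig^{-1/2}u_i^0|,\ |v_j^0|\le L,\qquad |a_i|,\ |b_j|\le L^2/\sqrt k .
\]
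\end{lemma}

\begin{proof}
Let $k_0=k/L$ and $\tau_{ij}=\tau(Y_{ij})$. Extend the mean function $f$ linearly beyond $[-\alpha,\alpha]$, so that $c\le f'\le C$, and let $F$ be an antiderivative of $f$.

\emph{First part.} Let $\M+\widehat\Del$ minimize $\sum(F(X_{ij})-\tau_{ij}X_{ij})+\lambda\|\X\|_*$ over $\|\X\|_\infty\le\alpha$, where the sum runs over the first part and $\lambda=4\sqrt{k_0}\log d$. Let $\mathcal L(\Del)$ be the change in this sum from $\M$ to a feasible $\M+\Del$. Then $\E\mathcal L(\Del)\ge c(k_0/d)\|\Del\|_F^2$.

The summands are $1$-Lipschitz. As in~\cite[Lemma~1]{DPVW}, symmetrization and contraction bound each moment of $\sup_{\|\Del\|_*\le t}|\mathcal L-\E\mathcal L|$ by the same moment of $4t\|\boldsymbol E\|$, where $\boldsymbol E$ has random signs on the sampled positions. By (F2), applied to the symmetric dilation, the moment norms of $\|\boldsymbol E\|$ of order $O(\log d)$ are $O(\sqrt{k_0\log d})$. Markov's inequality and a union bound over dyadic $t$ now give $|\mathcal L-\E\mathcal L|\le\frac\lambda2(\|\Del\|_*+1)$ for all feasible $\Del$.

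Split $\widehat\Del$ into its projections $\Del_1$ onto $T_{\M}$ and $\Del_2$ onto the orthogonal complement. Then $\|\M+\widehat\Del\|_*\ge\|\M\|_*+\|\Del_2\|_*-\|\Del_1\|_*$, and $\Del_1$ has rank at most $2r$. Optimality gives
\[
c(k_0/d)\|\widehat\Del\|_F^2\le C\lambda\big(\sqrt r\|\widehat\Del\|_F+1\big),
\qquad\text{so}\qquad \|\widehat\Del\|_F=\Ot(d/\sqrt{k_0}).
\]

Let $\widetilde\V/\sqrt d$ hold the top $r$ right singular vectors of the estimate. Put $\U^*=\M\widetilde\V/d$ and $\boldsymbol D=\M-\U^*\widetilde\V^\top$. Then $\|\boldsymbol D\|_F\le2\|\widehat\Del\|_F$. The columns of $\boldsymbol D$ lie in the column space of $\M$, so by incoherence each row of $\boldsymbol D$ has norm $\Ot(\sqrt{d/k_0})$.

Call a quantity \emph{small} if it is $\Ot(\sqrt L/\gamma)$. The ratio $\|\boldsymbol D\|_F/\sigma_r(\M)$ is small. So the row space of $\M$ has a basis $\V$ with $\V^\top\V=d\I$ for which $\|\widetilde\V-\V\|_F/\sqrt d$ is small.

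\emph{Second part.} Let $\bar v_j=\tilde v_j$ if $|\tilde v_j|\le2\sqrt{\mu r}$, and $\bar v_j=0$ otherwise. Then $|\bar v_j-v_j|\le|\tilde v_j-v_j|$. Let $u_i^0$ be the zero of
\[
\Psi_i(u)=k_0^{-1}\sum_j\big(f(\ip u{\bar v_j})-\tau_{ij}\big)\bar v_j ,
\]
where $j$ runs over the second part in row $i$.

By (F2), $k_0^{-1}\sum v_jv_j^\top\succeq\I/2$; this statement does not depend on the choice of the basis $\V$. Given the first part, the other positions enter the second part independently, with probability at most $2k_0/d$. Bernstein's inequality thus shows that $k_0^{-1}\sum|\bar v_j-v_j|^2$ is small, and that $k_0^{-1}\sum|D_{ij}||\bar v_j|=\Ot(k_0^{-1/2})$.

The first bound makes $\Psi_i$ the gradient of a $c$-strongly convex function. The second, with Hoeffding's inequality for the $\tau_{ij}$, gives $|\Psi_i(u_i^*)|=\Ot(k_0^{-1/2})$. Hence $|u_i^0-u_i^*|=\Ot(k_0^{-1/2})$.

We have $\M=\U^*\V^{*\top}$ with $\V^*=\V(\widetilde\V^\top\V/d)^{-1}$. The matrix $\U^*$ spans the column space of $\M$, and $\sigma_r(\U^*)/\sqrt d\ge0.9\gamma/\sqrt k$. It follows that $\|\Sig^{-1/2}\|\le2\sqrt k/\gamma$, that $|\Sig^{-1/2}(u_i^0-u_i^*)|$ is small, and that $|\Sig^{-1/2}u_i^0|\le2\sqrt{\mu r}$.

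\emph{Third part.} Fit each column in the same way, using the third part and the regressors $\Sig^{-1/2}u_i^0$. Call the coefficient $\Sig^{1/2}v_j^0$. Strong convexity follows from (F2) for the true singular vectors, since the regressors are uniformly close to a rescaled orthonormal basis of the column space. The model error is $\ip{u_i^0-u_i^*}{v_j^*}=\Ot(k_0^{-1/2})$, and the noise is independent of the regressors. Hence $|\Sig^{1/2}(v_j^0-v_j^*)|=\Ot(k_0^{-1/2})$. In particular $|v_j^0-v_j^*|$ is small, which gives the bounds on $\V^0$.

Finally let $\boldsymbol K=(\V^{0\top}\V^0)^{-1}\V^{0\top}(\V^*-\V^0)$. Then $\|\boldsymbol K\Sig^{1/2}\|=\Ot(k_0^{-1/2})$, and $\|\boldsymbol K\|$ is small. Use the factors $\U^*(\I+\boldsymbol K)^\top$ and $\V^*(\I+\boldsymbol K)^{-1}$ to define $\A$ and $\B$. This gives $\B^\top\V^0=0$. It moves the rows of $\U^*$ and of $\V^*\Sig^{1/2}$ by only $\Ot(k_0^{-1/2})$, so the bounds on $a_i$ and $b_j$ hold.
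\end{proof}

\subsubsection{The local model}

We condition on the three small parts and on all positions. The unknown is then $\theta=(\A,\B)$. It lies in the space defined by $\B^\top\V^0=0$, which has dimension $p=r(2d-r)$. With $\M^0=\U^0\V^{0\top}$,
\[
\M-\M^0=\mathcal D\theta+\A\Sig^{-1/2}\B^\top,\qquad \mathcal D(\A',\B')=\A'\V^{0\top}+\U^0\Sig^{-1/2}\B'^\top .
\]
The two terms of $\mathcal D$ are orthogonal, so $\|\mathcal D\theta'\|_F^2$ is within a factor $2$ of $d|\theta'|^2$.

Define $\mathcal D_*$ like $\mathcal D$, but with the true factors of Lemma~\ref{lem:pilot} in place of $\U^0$ and $\V^0$. It maps into $T_{\M}$, and
\begin{equation}\label{eq:pert}
|(\mathcal D_*\theta'-\mathcal D\theta')_{ij}|\le(2L^2/\gamma)\,(|a_i'|+|b_j'|).
\end{equation}

Let $J[\theta']=\sum_eI_P(M^0_e)(\mathcal D\theta')_e^2$, summed over the main part. Define $J'$ in the same way from $Q$ and $\Omega'$. Every $\Del\in T_{\M}$ satisfies $\Delta_{ij}^2\le(2\mu r/d)\|\Del\|_F^2$. By (F2), with high probability, the sampled versions of $\F_P$ and $\F_Q$ are within a factor $1\pm1/L$ of their means on $T_{\M}$. We combine this with~\eqref{eq:pert}, the degree bounds and $\|\M-\M^0\|_\infty\le3L^3/\sqrt k$. The result is
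\begin{equation}\label{eq:fisher}
J[\theta']=\big(1+O(1/L)\big)\frac n{d^2}\F_P[\mathcal D_*\theta'],\qquad
J'[\theta']=\big(1+O(1/L)\big)\frac{n'}{d^2}\F_Q[\mathcal D_*\theta'] .
\end{equation}
In particular, both forms lie between $ck|\theta'|^2$ and $Ck|\theta'|^2$.

We now check (A1) and (A2), for the source and the target alike. Condition each observation on $H(Y)\le\log^3d$. This changes the law of the data, and the Fisher informations, by $O(d^{-20})$. We use the conditioned channels in $J$ and $J'$, which does not affect~\eqref{eq:fisher}.

Put $L_0=\log^4d$ and $x_e=L_0(M_e-M_e^0)$. For complex $|x_e|\le1$, the log-likelihood ratio is $O(1/\log d)$ by Cauchy's estimate, and so is the change in the logarithm of the normalizing constant. This gives (A1).

Choose linear coordinates in which $J$, or $J'$ for the target, is the identity. The bounds of Lemma~\ref{lem:pilot} and $\sqrt k\ge L^{200}/\alpha$ then give (A2), with
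\[
q_e(\theta)=L_0\,(\A\Sig^{-1/2}\B^\top)_e .
\]

\subsubsection{Simulating the curvature}

\begin{lemma}\label{lem:curv}
Assumption (A3) holds for both local models.
\end{lemma}

\begin{proof}
Write $\Omega$ for the relevant set of positions, and work in the original coordinates $(\A,\B)$. There the input has covariance at most $(CL^7/k)\I$. By cloning and adding noise we obtain one copy of $\A$ and $L$ copies of $\B$, all independent, with Gaussian noise of variance $\nu^2=L^{10}/k$ in every entry.

Consider pairs $y=(w,z)$, where $w\in\R^{d\times r}$ and $z$ is a $d\times d$ matrix supported on $\Omega$. Put $\kappa=2\nu L_0/\varepsilon$ and define
\[
T_{\B}\,y=S_y\B=\kappa\big(z\B\Sig^{-1/2},\ (w\Sig^{-1/2}\B^\top)_\Omega\big).
\]
As an operator on $y$, the map $T_{\B}$ is symmetric and block diagonal, with one block for each row $i$. The operator $S_y$ is the same expression viewed as a linear function of $\B$.

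Let $\mathcal K$ be the convex set on which $\max_i|w_i|\le L$ and $\|z\|\le L\sqrt k$. We have $\nu\kappa\|\Sig^{-1/2}\|\sqrt k\le4L^{30}L_0/\gamma\le L^{-100}$. The degree bounds therefore give
\begin{equation}\label{eq:small}
\|T_{\B}\|\le L^{-5}\ \text{ if }\max_j|b_j|\le L\nu,\qquad
\nu\|S_y\|\le L^{-5}\ \text{ if }y\in\mathcal K,\qquad
\nu\|S_y\|_F\le L^{-5}|y| .
\end{equation}

A \emph{query} at $y$ uses one fresh copy $\widetilde\B$. It projects $y$ onto $\mathcal K$, projects the rows of $\widetilde\B$ onto the ball of radius $L\nu$, and returns
\[
\mathcal O(y)=T_{\widetilde\B}\,y+\N\big(0,L^{-1}\I-\nu^2S_yS_y^\top\big).
\]
The projection of $\widetilde\B$ has no effect except with probability $e^{-cL^2}$. So for $y\in\mathcal K$, up to this error, the answer has law $\N(Ty,L^{-1}\I)$, where $T=T_{\B}$.

The function
\[
\varphi(x)=\Big(4-x^2-L^{-1}\sum_{j<L}x^{2j}\Big)^{1/2}=\sum_{j\ge0}c_jx^j
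\]
is holomorphic and bounded by $3$ on the unit disc, so $|c_j|\le3$. Let $g_0$ be a standard Gaussian pair. From the copy of $\A$, form $y_{\rm in}\sim\N((\A/\nu,0),\I)$. Now run Horner's scheme:
\[
y_L=c_Lg_0,\qquad y_j=\mathcal O(y_{j+1})+c_jg_0+\mathbf 1_{\{j=1\}}\,y_{\rm in}\quad(j=L-1,\dots,0).
\]

Suppose first that every query is answered exactly by $\N(Ty,L^{-1}\I)$. Then $y_0$ is Gaussian, with mean $T(\A/\nu,0)=(0,2q/\varepsilon)$ and covariance
\[
\Big(\sum_{j\le L}c_jT^j\Big)^2+L^{-1}\sum_{j<L}T^{2j}+T^2=4\I+O(L^{-5L}).
\]
The unknown operator $T$ has cancelled from the covariance. We let $\mathcal C$ output $\varepsilon/2$ times the second component of $y_0$.

In this exact process the row blocks of each $y_j$, $j\ge1$, are independent Gaussians with covariance at most $C\I$. Their means are zero, apart from $a_i/\nu$ in $y_1$, which has norm at most $1$. Apply (F2) to $\sum_iz_iz_i^\top$, truncated at $|z_i|^2\le Ck$; its mean is at most $Ck\I$. Together with Gaussian tails for the $w_i$, this shows that all these $y_j$ lie in $\mathcal K$ except with probability $e^{-cL^2}$. So the actual output is within $e^{-L}$ of $\N(q,\varepsilon^2\I)$.

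For continuity, couple the runs on inputs $g,g'$ so that corresponding copies differ by at most $|g-g'|$. We use~\eqref{eq:small} and the inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F\le\sqrt L\|\Gamma-\Gamma'\|_F$, valid for $\Gamma,\Gamma'\succeq\I/(2L)$. The answers to queries at $y$ and $y'$ can then be coupled within root mean square distance
\[
2L^{-5}|y-y'|+L^{-5}|g-g'|/\nu .
\]
By induction, the outputs are within $C\varepsilon L^{-10}\sqrt k\,|g-g'|$ in $W_2$. Distances in the coordinates of (A2) are at least $c\sqrt k\,|g-g'|$, so this is the required bound. The projections give the moment bound.
\end{proof}

\subsubsection{Conclusion}

Theorem~\ref{thm:local} turns the main part of the data into $\hat\theta\approx\N(\theta,(1+1/L)J^{-1})$. By~\eqref{eq:rate} and~\eqref{eq:fisher}, $J\succeq(1+1/L)^2J'$. We can therefore add noise to obtain $\N(\theta,(1+1/L)^{-1}J'^{-1})$. The second half of Theorem~\ref{thm:local} turns this into independent observations from $Q$ at the positions $\Omega'$. Their law does not depend on the rest of what we conditioned on. The errors sum to less than $d^{-10}$, which proves Theorem~\ref{thm:general}. \qed

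For Corollary~\ref{cor}, insert $\hat\theta$ into the factorization of Lemma~\ref{lem:pilot}, and put $\theta'=\hat\theta-\theta=(\A',\B')$. Then
\[
\widehat\M-\M=\mathcal D_*\theta'+\A'\Sig^{-1/2}\B'^\top .
\]
The $\chi^2$ tail bound gives $J[\theta']\le(1+2/L)p$ with high probability. By~\eqref{eq:fisher}, $\|\mathcal D_*\theta'\|_F^2\le(1+O(1/L))\beta_\alpha pd^2/n$. The second term has Frobenius norm at most $(2\sqrt k/\gamma)|\theta'|^2\le Cp/(\gamma\sqrt k)$. This is smaller than $\sqrt{pd^2/n}$ by a factor $O(\sqrt r/\gamma)$, and the corollary follows. \qed

\subsection{Lower bounds}

\subsubsection{Proof of Theorem~\ref{thm:rate}}

By thinning the target, we may assume $n=(1-\epsilon)\beta_{P,Q}(\M)n'$. Let $\Del\in T_{\M}$ attain $\beta_{P,Q}(\M)$, scaled so that $(n/d^2)\F_P[\Del]=8$. Then $\|\Del\|_F^2$ is of order $d/k$, and $\|\Del\|_\infty\le C\sqrt{\mu r/k}$.

Let $\M=\U\Sig\V^\top$ be the singular value decomposition. Write $\Del=\A\V^\top+\U\B^\top$ with $\|\A\|_F,\|\B\|_F\le\|\Del\|_F$, and put
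\[
\M'=(\U+\A\Sig^{-1})\Sig(\V+\B\Sig^{-1})^\top=\M+\Del+\A\Sig^{-1}\B^\top .
\]
The last term has Frobenius norm at most $C/(\gamma\sqrt k)$.

For a regular channel, the Hellinger affinity between the parameters $x$ and $x+h$ is $1-I(x)h^2/8+O(|h|^3)$. Multiplying over the entries, the affinity between $\M$ and $\M'$ is $e^{-1}+o(1)$ in the source and $e^{-1/(1-\epsilon)}+o(1)$ in the target. A randomized map cannot decrease affinity. Changing one of two laws by $t$ in total variation changes their affinity by at most $\sqrt{2t}$. One of the two errors is therefore at least $c(\epsilon)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:weak}}

Let $\M=\vartheta xy^\top$, where $x,y\in\{\pm1\}^d$ are independent and uniform, and put $b=2f(\vartheta)-1$. Compare the resulting mixture of 1-bit laws with $P^n_{0}$. With independent copies $x',y'$, the usual second moment calculation gives
\[
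1+\chi^2=\E\prod_{i,j}\Big(1+\frac{kb^2}dx_ix_i'y_jy_j'\Big)\le\E\exp\Big(\frac{kb^2}d\ip x{x'}\ip y{y'}\Big)\le(1-k^2b^4)^{-1/2}.
\]
If $\gamma_0$ is small, the mixtures for $\vartheta=\gamma_0/\sqrt k$ and $\vartheta=2\gamma_0/\sqrt k$ are thus within $1/5$ of each other in total variation. Both are supported on $\Theta(1,1,\gamma_0)$.

In the Gaussian model, $\sum_{\Omega'}(Y_{ij}^2-\sigma^2)$ has mean $n'\vartheta^2$ and variance $O(n')$. Since $n'/k^2\to\infty$, it distinguishes the two mixtures with probability tending to one. By the triangle inequality, every map has error at least $2/5-o(1)$ somewhere. \qed

\subsubsection{Proof of Theorem~\ref{thm:slack}}

Let $g=2\arcsin\sqrt f$. Fix $x_0\in(0,\alpha)$ with $f(x_0)\ne1/2$, and define $x_1$ by $g(x_1)-g(x_0)=h=k^{-1/2}$. We use matrices in which each row is constant and equal to $x_0$ or $x_1$. For large $d$ they lie in $\Theta(1,2,\gamma)$.

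Let $1+u$ be the likelihood ratio of one bit, and take expectations under $x_0$. For $0<a<1$,
\[
1-\E(1+u)^a=\frac{a(1-a)}2\Big(\E u^2-\frac{2-a}3\E u^3+O(h^4)\Big).
\]
At $a=1/2$ the left side equals $1-\cos(h/2)$. The expression in parentheses is therefore $h^2+\frac{2a-1}6\E u^3+O(h^4)$. Since $f(x_0)\ne1/2$, the moment $\E u^3$ has exact order $h^3$. For $Q$, the corresponding expression is $h^2+O(h^4)$.

Let $\Lambda_P$ and $\Lambda_Q$ be the likelihood ratios of a whole row. Multiplying over its $d$ entries, we find that for $a=1/4$ or $a=3/4$,
\[
\E\Lambda_P^a-\E\Lambda_Q^a\ge ck^{-1/2}.
\]
We also have the identity $\E\Lambda^a=a(1-a)\int_0^\infty\E\min(\Lambda,t)\,t^{a-2}\,dt$.

Every fixed positive or negative moment of $\Lambda_Q$ is bounded. Hence, for every $m$,
\[
\E\min(\Lambda_P,t)-\E\min(\Lambda_Q,t)\le\min(1,t)-\E\min(\Lambda_Q,t)\le C_m\min(t,1/t)^m .
\]
So values of $t$ outside $[k^{-\epsilon/4},k^{\epsilon/4}]$ contribute at most $o(k^{-1/2})$ to the difference of the integrals. Some $t$ in this interval therefore satisfies
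\[
\frac{\E\min(\Lambda_P,t)}{1+t}-\frac{\E\min(\Lambda_Q,t)}{1+t}\ge ck^{-1/2-\epsilon/4}\gg d^{-1/2}.
\]

The two fractions are the Bayes errors $e_P$ and $e_Q$ for one row when $x_0$ has prior probability $t/(1+t)$. Draw the rows independently from this prior. On target data, the Bayes rule misclassifies $de_Q+O(\sqrt d)$ rows, in probability. Given source data, the row values are independent, so every randomized rule misclassifies at least $de_P-O(\sqrt d)$ rows, in probability.

Consider the event that the target's Bayes rule makes at most $d(e_P+e_Q)/2$ errors. Its probability tends to one on genuine target data and to zero on simulated data. The average total variation error over the prior therefore tends to one. \qed

\end{document}
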